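# ON NEAR-OPTIMAL NODE-WISE CONVERGENCE OF A TWO-STAGE PRIMAL-DUAL METHOD OF MULTIPLIERS OVER EVERY BOUNDED-DEGREE GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The known $\mathcal O(1/K)$ rate of the gradient based primal-dual method of multipliers (PDMM) controls an error summed over the network. We ask how many communication rounds are needed until the optimality conditions hold up to $\epsilon$ at *every* node and edge. The costs are smooth and convex, the constraint matrices are bounded, and some primal-dual solution has bounded local blocks. For every connected bounded-degree graph $G$, we show that a combinatorial quantity $\kappa(G,\epsilon)$ is the optimal number of rounds for deterministic first-order methods in unrestricted local dimension, up to a logarithmic factor and a constant rescaling of $\epsilon$. A two-stage version of PDMM attains it. Over graphs whose balls of radius $r$ have $\mathcal O(r^d)$ nodes, the optimal worst-case number of rounds is $\tilde\Theta(\epsilon^{-4/(3-d)})$ for $1\le d<3$ and $\exp(\tilde\Theta(1/\epsilon))$ for $d=3$. For $d>3$ and small $\epsilon$, it cannot be bounded independently of the network size.

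***Index Terms***— Distributed optimization, PDMM, node-wise convergence, lower bounds

## 1. INTRODUCTION

Distributed optimization is intended for networks that are too large for central processing. In many applications, such as sensor networks and image fusion, neighbouring nodes have to agree only on some linear functions of their variables. One then hopes that the number of iterations depends on the desired accuracy and not on the number $n$ of nodes.

The alternating direction method of multipliers [1] and the primal-dual method of multipliers (PDMM) [2, 3] are standard tools for such partial consensus problems. Zhang, O'Connor and Li [4] proved that gradient based PDMM (GPDMM) has the rate $\mathcal O(1/K)$ for smooth convex costs, with purely local parameters. Both their error measure and their constant are sums over the graph. This gives a size-independent guarantee for the *average* node, but an individual node may still be far from optimal.

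Less is known about the worst node. Methods that reduce the Euclidean norm of the residual at the optimal rate [5] make every node $\epsilon$-accurate in $\mathcal O(\sqrt n/\epsilon)$ rounds. The locality results in [6–8] rely on strong convexity or second-order regularity. A (poly)logarithmic dependence on $n$ is known for linear $\ell_\infty$ regression [9] and for potential problems with finitely many labels [10]. The communication lower bounds in [11, 12] concern full consensus and global error measures.

In this paper we determine the node-wise complexity of the problem class of [4] on each connected bounded-degree graph, for deterministic first-order methods and under the normalization of Section 2. Theorem 2 shows that it lies between $c\,\kappa(G,C\epsilon)$ and $C\kappa(G,c\epsilon)\log(n/\epsilon)$, where $\kappa$ is defined by a lossy transport problem on $G$. Theorem 3 evaluates these bounds for graphs of polynomial growth. It shows that a size-independent guarantee for the whole class exists exactly up to growth dimension three, where its cost is exponential in $1/\epsilon$. Quadratic costs, the usual source of lower bounds, do not exhibit this threshold for polynomial dependence on $n$ (Remark 1).

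We use several known tools: varying penalty parameters [13], the Condat–Vũ form of primal-dual splitting [14, 15], resisting oracles [16, 17], and an iteration in the style of De Giorgi [18]. The transport problem is a relative of Gilbert's networks with concave costs [19].

## 2. PROBLEM DEFINITION

Let $G=(\mathcal V,\mathcal E)$ be a connected graph with $\mathcal V=\{1,\dots,n\}$, $n\ge2$, and degrees at most $\Delta$, where $\Delta\ge2$. We write $\mathcal N_i$ for the neighbours of $i$, $\partial U$ for the edges leaving $U\subseteq\mathcal V$, and $\mathrm{vol}(r)$ for the largest number of nodes in a ball of radius $r$. Positive constants $c,C$ depend only on $\Delta$ and may change from line to line. The problem is

$$\min_x\sum_{i\in\mathcal V}f_i(x_i)\quad\text{s.t.}\quad B_{i|j}x_i=B_{j|i}x_j\quad\forall (i,j)\in\mathcal E.\tag{1}$$

Put $A_{i|j}=B_{i|j}$ for $i<j$ and $A_{i|j}=-B_{i|j}$ for $i>j$. With one multiplier $\lambda_{ij}=\lambda_{ji}$ per edge, the residuals are

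$$r_i=\nabla f_i(x_i)+\sum_{j\in\mathcal N_i}A_{i|j}^T\lambda_{ij},\qquad r_{ij}=A_{i|j}x_i+A_{j|i}x_j.$$

We call $(x,\lambda)$ an *$\epsilon$-solution* if every $r_i$ and $r_{ij}$ has Euclidean norm at most $\epsilon$. This can be checked locally. It means that $(x,\lambda)$ is exactly optimal after each cost is tilted, and each constraint is shifted, by a vector of norm at most $\epsilon$. No bound on $(x,\lambda)$ itself is required.

An instance is *admissible* if each $f_i$ is convex with a 1-Lipschitz gradient, $\|B_{i|j}\|\le1$, and there is a 0-solution with $\|x_i^\star\|,\|\lambda_{ij}^\star\|\le1$ for all nodes and edges. The local dimensions are arbitrary.

A *first-order method* is a deterministic algorithm that knows $G$ and $\epsilon$. In each round, every node $i$ makes adaptive queries and then sends arbitrary messages to its neighbours. A query returns the value and gradient of $f_i$ at a point, or the product of some $B_{i|j}$ or $B_{i|j}^T$ with a vector. The number of queries must have a bound that is independent of the instance and its dimensions, but this bound may depend arbitrarily on $G$ and $\epsilon$. At the end, node $i$ outputs $x_i$ and $\lambda_{ij}$ for $j>i$. Let $K^\star(G,\epsilon)$ be the least number of rounds in which such a method finds an $\epsilon$-solution of every admissible instance on $G$.

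We now define the graph quantity that governs $K^\star$. A function $\delta:\mathcal V\to[0,\infty)$ is a *$K$-supply* if

$$\sum_{i\in U}\delta_i\le \frac{|U|}{K}+|\partial U|\qquad\forall U\subseteq\mathcal V.\tag{2}$$

Given a subtree $\mathcal T$ of $G$ with root $o$, compute from the leaves upwards

$$p_i=\delta_i+\sum_{j\text{ child of }i}(\sqrt{p_j}-\epsilon)_+^2.\tag{3}$$

One may view $p_i$ as a power. Powers add when branches merge, and each hop reduces the amplitude $\sqrt p$ by $\epsilon$.

**Definition 1.** *The collection number $\kappa(G,\epsilon)$ is the supremum of all $K>0$ for which some $K$-supply and some rooted subtree give $p_o\ge\epsilon^2K$.*

The property in this definition persists when $K$ or $\epsilon$ decreases. A one-node tree and the bound $p_o\le n/K$ show that $1/\epsilon\le\kappa(G,\epsilon)\le\sqrt n/\epsilon$.

## 3. TWO-STAGE PRIMAL-DUAL METHOD OF MULTIPLIERS

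The method has parameters $\epsilon,\eta\in(0,1]$. Each stage takes $K$ rounds.

### 3.1. Stage I: PDMM with doubling penalties

The first stage computes a bounded reference point from a convex reformulation of the optimality conditions. Node $i$ carries $\xi_i=(x_i,\{\lambda_{i|j},s_{i|j}\}_{j\in\mathcal N_i})$, where $s_{i|j}$ is a scalar. Let $\Xi_i$ be the set on which each of these blocks has norm at most 1. Define

$$T_{i|j}\xi_i=(A_{i|j}x_i,\ \operatorname{sign}(j-i)\lambda_{i|j},\ s_{i|j}),$$

$$\phi_i(\xi_i)=f_i(x_i)+\max_{\|u\|\le2/\eta}\Big[-f_i(u)-\sum_j\lambda_{i|j}^TA_{i|j}u\Big]+\sum_js_{i|j}.$$

The function $\phi_i$ is convex. Form $\xi_i^\star\in\Xi_i$ from $x_i^\star$, $\lambda_{i|j}=\lambda_{ij}^\star$ and $s_{i|j}=\lambda_{ij}^{\star T}A_{i|j}x_i^\star$. The maximum is then attained at $u=x_i^\star$, so

$$\phi_i(\xi_i^\star)=0,\qquad T_{i|j}\xi_i^\star+T_{j|i}\xi_j^\star=0.\tag{4}$$

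We apply PDMM, in the form given in [3], to this feasibility problem. Start from $y_{i|j}=0$ and $\rho_{ij}=\rho_{ji}=1$. Iteration $k$ has three steps.

1. With $q_i(\xi)=\sum_j\rho_{ij}\|y_{i|j}+T_{i|j}\xi\|^2$, node $i$ computes an approximate projection $\xi_i^k\in\Xi_i$ such that
$$\phi_i(\xi_i^k)\le\eta,\qquad\nabla q_i(\xi_i^k)^T(\xi_i^k-\xi)\le1/K\quad\text{for all }\xi\in\Xi_i\text{ with }\phi_i(\xi)\le0.\tag{5}$$
2. All messages are updated simultaneously by $y_{j|i}\leftarrow y_{i|j}+2T_{i|j}\xi_i^k$.
3. If the pair $(y_{i|j},y_{j|i})$ has norm at least 5, it is halved and $\rho_{ij}$ is doubled.

The stage returns $\bar\xi_i=\frac1K\sum_{k=1}^K\xi_i^k$. We set $\bar\lambda_{ij}=(\bar\lambda_{i|j}+\bar\lambda_{j|i})/2$.

Step 1 needs only first-order queries. With $\rho=\max_j\rho_{ij}$, we have $0\le q_i\le C\rho$ on $\Xi_i$, because the messages stay bounded (see the proof of Lemma 1). Let $\xi_i^k$ minimize $q_i+\eta^{-1}(C\rho+1)(\phi_i)_+$ over $\Xi_i$ up to an error $\zeta\le1$. Comparison with $\xi_i^\star$ gives the first part of (5). Moving a fraction $\sqrt{\zeta/\rho}$ towards a feasible $\xi$ does not increase $(\phi_i)_+$, so the inner product in (5) is at most $C\sqrt{\rho\zeta}$. Thus $\zeta=c/(\rho K^2)$ suffices.

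The function $\phi_i$ is $C/\eta$-Lipschitz on $\Xi_i$, and projected gradient ascent in $u$ supplies approximate subgradients. The projected subgradient method therefore finds $\xi_i^k$ with a number of queries polynomial in $\rho$, $K$ and $1/\eta$, in any dimension.

### 3.2. Stage II: GPDMM with a clipped leak

Let $\Pi_\epsilon$ be the projection onto the ball of radius $\epsilon$ about the origin, and put

$$\psi(w)=\eta w+\Pi_\epsilon(2\Delta^2w).$$

This map is the gradient of an $\eta$-strongly convex function and is $(1+2\Delta^2)$-Lipschitz. The second stage approximates the solution $(\hat x,\hat\lambda)$ of

$$r_i=-\psi(x_i-\bar x_i),\qquad r_{ij}=\psi(\lambda_{ij}-\bar\lambda_{ij}),\tag{6}$$

which exists and is unique by strong monotonicity. With $L=3\Delta^2$ and $(x^0,\lambda^0)=(\bar x,\bar\lambda)$, the updates are

$$x_i^{k+1}=x_i^k-\frac1L\Big[\nabla f_i(x_i^k)+\psi(x_i^k-\bar x_i)+\sum_jA_{i|j}^T\lambda_{ij}^k\Big],\tag{7}$$

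$$2\lambda_{ij}^{k+1}+\psi(\lambda_{ij}^{k+1}-\bar\lambda_{ij})=2\lambda_{ij}^k+A_{i|j}(2x_i^{k+1}-x_i^k)+A_{j|i}(2x_j^{k+1}-x_j^k).\tag{8}$$

Since $\psi$ is radial, (8) has a closed-form solution. For $\psi=0$, these updates are GPDMM with unit penalties, half-averaged messages and model curvature $LI-\sum_jA_{i|j}^TA_{i|j}$. They are also an instance of the scheme in [14, 15].

## 4. CONVERGENCE ANALYSIS

The residuals in (6) are small unless $(\hat x,\hat\lambda)$ is far from the reference point somewhere. We show that such a deviation produces a supply and a tree as in Definition 1.

### 4.1. Properties of the reference point

**Lemma 1.** *In Stage I, every edge satisfies $\rho_{ij}\le C\,\mathrm{vol}(K)$ and*

$$\|T_{i|j}\bar\xi_i+T_{j|i}\bar\xi_j\|\le CK^{-1}\log\mathrm{vol}(K).\tag{9}$$

*Proof.* Step 2 increases the norm of a message pair by at most $2\sqrt6<5$. By induction, this norm is below 10 after Step 2 and below 5 after Step 3.

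Let $y_{i|j}^\star=-T_{i|j}\xi_i^\star$ and $E=\sum_i\sum_j\rho_{ij}\|y_{i|j}-y_{i|j}^\star\|^2$. By (4) and (5), the change of $E$ caused by node $i$ in Step 2 is

$$4\sum_j\rho_{ij}(y_{i|j}+T_{i|j}\xi_i^k)^TT_{i|j}(\xi_i^k-\xi_i^\star)\le2/K.$$

If Step 3 acts on a pair $y$ with penalty $\rho$, then $\|y^\star\|^2\le6$ gives

$$2\rho\|y/2-y^\star\|^2-\rho\|y-y^\star\|^2=\rho(\|y^\star\|^2-\|y\|^2/2)\le-\rho.$$

Thus a doubling lowers $E$ by at least the increase in the penalty.

Fix an edge $(i,j)$ and consider a modified run. Nodes at distance more than $K$ from $i$ always choose their part of $\xi^\star$, and edges between two such nodes start from $y^\star$. This does not affect $i$, $j$ or their edge during $K$ iterations. The distant nodes do not change $E$ in Step 2. Hence the initial value of $E$ plus all its increases is at most $C\,\mathrm{vol}(K)$. This bounds $\rho_{ij}$, and the edge undergoes at most $C\log\mathrm{vol}(K)$ doublings.

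Finally, Step 2 adds $2(T_{i|j}\xi_i^k+T_{j|i}\xi_j^k)$ to the bounded vector $y_{i|j}+y_{j|i}$, and each halving changes this vector by at most $5\sqrt2$. Summing over $k$ gives (9). □

For the rest of this section we assume, with a sufficiently large $C$, that

$$K\ge C\eta^{-1}\log(\mathrm{vol}(K)/\eta).\tag{10}$$

The right side of (9) is then at most $\eta$. Let $w_i$ stack $\hat x_i-\bar x_i$ and the vectors $\hat\lambda_{ij}-\bar\lambda_{ij}$ with $j>i$. Define $h(t)=\min(2\Delta^2t,\epsilon\sqrt t)$, which is increasing and subadditive.

**Lemma 2.** *There are a constant $C_0$, a function $\delta$ such that $\delta/C_0$ is a $(1/\eta)$-supply, and numbers $\Phi_{ij}=-\Phi_{ji}$ with $|\Phi_{ij}|\le\|w_i\|\|w_j\|$, such that*

$$\sum_{j\in\mathcal N_i}\Phi_{ij}+h(\|w_i\|^2)+\frac\eta2\|w_i\|^2\le\delta_i\qquad\forall i\in\mathcal V.\tag{11}$$

*Proof.* Put $g_i=-\sum_jA_{i|j}^T\bar\lambda_{i|j}$ and

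$$D_i(u)=f_i(u)-f_i(\bar x_i)-g_i^T(u-\bar x_i),\qquad\gamma_i=-\min_{\|u\|\le2/\eta}D_i(u)\ge0.$$

Convexity gives $\phi_i(\bar\xi_i)\le\eta$, which reads

$$\gamma_i\le\eta+\sum_j(\bar\lambda_{i|j}^TA_{i|j}\bar x_i-\bar s_{i|j}).$$

Each summand is at most 2. By (9), the two summands of one edge add up to at most $3\eta$. Therefore $\sum_{i\in U}\gamma_i\le C(\eta|U|+|\partial U|)$ for all $U$, and in particular $\gamma_i\le C$.

The convex function $D_i$ vanishes at $\bar x_i$ and is at least $-\gamma_i$ within distance $1/\eta$ of that point. Consequently, for all $u$,

$$(\nabla f_i(u)-g_i)^T(u-\bar x_i)\ge D_i(u)\ge-\gamma_i-\gamma_i\eta\|u-\bar x_i\|.\tag{12}$$

Write $d_i=\hat x_i-\bar x_i$ and $\mu_{ij}=\hat\lambda_{ij}-\bar\lambda_{ij}$. By (6) and (9), the vectors

$$\nabla f_i(\hat x_i)-g_i+\sum_jA_{i|j}^T\mu_{ij}+\psi(d_i),\qquad-A_{i|j}d_i-A_{j|i}d_j+\psi(\mu_{ij})$$

have norm at most $C\eta$. Take the inner product of the first with $d_i$, and of the second with $\mu_{ij}$ for each $j>i$, and add the results. The bilinear terms give $\sum_j\Phi_{ij}$, where $\Phi_{ji}=-\Phi_{ij}=\mu_{ij}^TA_{j|i}d_j$ for $i<j$. Using (12), the identity $w^T\psi(w)=\eta\|w\|^2+h(\|w\|^2)$ and subadditivity, we obtain

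$$\sum_j\Phi_{ij}+h(\|w_i\|^2)+\eta\|w_i\|^2\le\gamma_i+C\eta\|w_i\|.$$

Young's inequality yields (11) with $\delta_i=\gamma_i+C\eta$. □

### 4.2. Constructing a tree

**Lemma 3.** *Let $c_0=1/(4\Delta^2\sqrt{C_0})$. If $1/\eta>\kappa(G,c_0\epsilon)$, then $\|w_i\|<\epsilon/\eta$ for all $i$.*

*Proof.* Suppose that $\|w_o\|\ge\epsilon/\eta$. Put $h_i=h(\|w_i\|^2)$ and define the flow $J_{ij}=(\Phi_{ij}-h_j/\Delta)_+$ from $i$ to $j$. Then

$$\Phi_{ij}+h_i/\Delta\ge J_{ij}+h(J_{ij})/\Delta-J_{ji}.$$

If $J_{ij}=0$, this follows from the definition of $J_{ji}$. Otherwise the left side equals $J_{ij}+(h_i+h_j)/\Delta$, and $J_{ij}\le\max(\|w_i\|^2,\|w_j\|^2)$. Hence (11) gives

$$\delta_i+\sum_jJ_{ji}\ge\sum_j\Big[J_{ij}+\frac{h(J_{ij})}\Delta\Big]+\frac\eta2\|w_i\|^2.\tag{13}$$

Subtracting flow around a directed cycle preserves (13), so we may assume that $J$ is acyclic.

Let $\tau=\epsilon/(2\Delta^2)$ and delete all arcs with $J_{ij}<\tau^2$. Each node loses at most $\Delta\tau^2$ of inflow, and $h(J_{ij})=\epsilon\sqrt{J_{ij}}$ on the remaining arcs. For the remaining flow, let $P_i=\delta_i+\sum_jJ_{ji}$ and $X_i=\sum_jJ_{ij}$. If $X_i>0$, then $\sqrt{X_i}\ge\tau$ and

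$$P_i\ge X_i+2\Delta\tau\sqrt{X_i}-\Delta\tau^2\ge(\sqrt{X_i}+\tau/2)^2.$$

So $X_i\le(\sqrt{P_i}-\tau/2)_+^2$ at every node. Moreover,

$$P_o\ge\epsilon^2/(2\eta)-\Delta\tau^2\ge(\tau/2)^2/\eta.$$

It remains to remove the splitting of the flow. Let $\theta_{ij}=J_{ij}/X_i$ on the remaining arcs, and define in topological order

$$p_j=\delta_j+\sum_i\theta_{ij}(\sqrt{p_i}-\tau/2)_+^2.$$

Then $p_j\ge P_j$. The map $t\mapsto(\sqrt t-\tau/2)_+^2$ is convex and nondecreasing. By acyclicity, $p_o$ is therefore convex in the probability vector $(\theta_{ij})_j$ of any single node $i$. One node at a time, we replace this vector by a vertex of its simplex without decreasing $p_o$. The nodes that then lead to $o$ form a rooted tree.

Dividing $\delta$ and $p$ by $C_0$ gives (3) with a $(1/\eta)$-supply and the parameter $\tau/(2\sqrt{C_0})=c_0\epsilon$. Its root value is at least $(c_0\epsilon)^2/\eta$. Thus $\kappa(G,c_0\epsilon)\ge1/\eta$, a contradiction. □

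### 4.3. Convergence properties

**Lemma 4.** *From any starting point, the iterates $z^k=(x^k,\lambda^k)$ of (7)–(8) satisfy $\|z^k-\hat z\|\le Ce^{-c\eta k}\|z^0-\hat z\|$.*

*Proof.* Let $A$ map $x$ to the stacked residuals $r_{ij}$. Let $\tilde f$ have the partial gradients $\nabla f_i(x_i)+\psi(x_i-\bar x_i)$. It is $\eta$-strongly convex with an $L_0$-Lipschitz gradient, where $L_0=2+2\Delta^2\le L-\Delta$. With $\psi$ acting blockwise, the iteration is

$$H(z^{k+1}-z^k)+\begin{bmatrix}\nabla\tilde f(x^k)+A^T\lambda^{k+1}\\ \psi(\lambda^{k+1}-\bar\lambda)-Ax^{k+1}\end{bmatrix}=0,\qquad H=\begin{bmatrix}LI&-A^T\\-A&2I\end{bmatrix}.$$

We have $\|z\|_H^2\ge L_0\|x\|^2+\sum_i\sum_j\|\lambda_{ij}-A_{i|j}x_i\|^2$, and hence $cI\preceq H\preceq CI$. The three-point argument behind [4, Lemma 2] gives

$$2(\nabla\tilde f(x^k)-\nabla\tilde f(\hat x))^T(x^{k+1}-\hat x)\ge\eta\|x^{k+1}-\hat x\|^2-L_0\|x^{k+1}-x^k\|^2.$$

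Subtract (6) from the iteration and take the inner product with $2(z^{k+1}-\hat z)$. The skew terms cancel, and $\|z^{k+1}-z^k\|_H^2$ absorbs the last term above. This leaves

$$\|z^{k+1}-\hat z\|_H^2+\eta\|z^{k+1}-\hat z\|^2\le\|z^k-\hat z\|_H^2,$$

which implies the claim. □

**Theorem 1.** *Let the instance be admissible, let $1/\eta>\kappa(G,c_0\epsilon)$, and let $K$ satisfy (10). Then the two-stage method returns a $3\epsilon$-solution after $2K$ rounds. Each node makes a number of queries polynomial in $K$ and $\mathrm{vol}(K)$.*

*Proof.* By (6) and Lemma 3, $\hat z$ is a $2\epsilon$-solution. After $K$ steps of Stage II, the variables at a node and on its edges depend only on initial values within distance $K+2$. Replace all other initial values by those of $\hat z$. Lemmas 3 and 4 then bound the error in these variables by

$$Ce^{-c\eta K}\sqrt{\mathrm{vol}(K)}\,\epsilon/\eta.$$

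By (10), this changes each residual by at most $\epsilon$. The query bound follows from Section 3.1 and Lemma 1. □

**Remark 1.** If all costs are quadratic, then $\|\nabla f_i(x_i)+\sum_jA_{i|j}^T\lambda_{i|j}\|$ is convex and can replace $\phi_i$. By Lemma 1, Stage I with $\eta=c\epsilon$ then finds an $\epsilon$-solution in $\mathcal O(\epsilon^{-1}\log n)$ rounds on every graph. This is the rate obtained for $\ell_\infty$ regression in [9] by a different method. The hard instances below are therefore not quadratic.

## 5. A MATCHING LOWER BOUND

### 5.1. Constructing an instance

We now turn any supply and tree into a hard instance on the same graph. Let $\beta(u,v)$ be a smooth function that equals 1 near $(1,0)$ and vanishes outside the disc of radius $1/2$ about that point. For a small absolute constant $b>0$, the function

$$\chi(u,v)=\tfrac14(u^2+v^2)+bv\,(1-\beta(u,v))$$

is convex with a 1-Lipschitz gradient. It satisfies

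$$\nabla\chi(1,0)=(\tfrac12,0),\qquad\nabla\chi(0,v)=(0,\tfrac v2+b)\quad\forall v.\tag{14}$$

The offset $b$ is absent at the solution $u=1$ but present while $u=0$. We will delay all information about $u$ and add up the offsets along the tree.

Put $\epsilon'=4\epsilon/b$, let $1\le K<\kappa(G,\epsilon')$ and set $m=\lceil K\rceil$. Take $\delta$ and $\mathcal T$ from Definition 1 for $(K,\epsilon')$. Remove the subtrees of non-root nodes with $\sqrt{p_j}\le\epsilon'$, and set $\delta=0$ outside the remaining tree. This preserves (2) and $p_o$. By (2) and the max-flow min-cut theorem,

$$\delta_i=\sigma_i+\sum_jI_{ji}\qquad\text{with}\quad0\le\sigma_i\le1/K,\quad I_{ij}=-I_{ji},\quad|I_{ij}|\le1.$$

A *line* attached to a scalar $a_0$ at node $i$ consists of new scalars $a_1,\dots,a_{m+1}$. They belong alternately to a fixed neighbour of $i$ and to $i$. The constraints $a_{l+1}-a_l=0$, $0\le l\le m$, are all placed on the edge between these two nodes. The instance has four parts.

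- Each node has a scalar $u_i$. Each edge with $i<j$ has the constraint $u_i-u_j=0$.
- A *delay line* is attached to each $u_i/\sqrt K$. Its last variable has the cost $-\frac12\sigma_i\sqrt K\,a_{m+1}$.
- Each $i\in\mathcal T$ has a scalar $v_i$ and the cost $\delta_i\chi(u_i,v_i/\sqrt{p_i})$. Each child $j$ of $i$ gives the constraint $\alpha_jv_i-v_j=0$, where $\alpha_j=(\sqrt{p_j}-\epsilon')/\sqrt{p_i}$.
- An *outlet line* without cost is attached to $v_o$.

To obtain a 0-solution, set $u_i=1$ and give $u_i-u_j=0$ the multiplier $I_{ij}/2$. On the delay line of $i$, set the variables to $1/\sqrt K$ and the multipliers to $\sigma_i\sqrt K/2$. Set everything else to zero.

Since $m+1\le3K$ and $\delta_i\le\min(p_i,\Delta+1)$ on $\mathcal T$, the local solution norms, matrix norms and smoothness constants are at most some $C_1=C_1(\Delta)$. Replacing $f_i$ by $C_1^{-3}f_i(C_1\,\cdot)$ and $B_{i|j}$ by $B_{i|j}/C_1$ makes the instance admissible. This divides solutions by $C_1$ and residuals by $C_1^2$.

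Each scalar constraint joins two scalar variables at adjacent nodes. Give *level* 0 to the $v_i$ and to the last variables of the delay lines. The level of any other variable is its distance from these along constraints. The level of a constraint, and of its multiplier, is the smaller level of its two variables. In particular, each $u_i$ has level $m+1$.

**Lemma 5.** *In the unscaled instance, every $\epsilon$-solution has a nonzero variable or multiplier of level at least $m$.*

*Proof.* Suppose otherwise, so that all $u_i=0$. Let $\nu_i$ be the multiplier of the constraint joining $v_i$ to its parent, or to the outlet line if $i=o$. Put $\omega_i=\nu_i-v_i/2$.

By (3), $\delta_i/p_i+\sum_j\alpha_j^2=1$, where $j$ runs over the children of $i$. The residual for $v_i$ and (14) give

$$\nu_i\ge\frac{b\delta_i}{\sqrt{p_i}}+\frac{\delta_iv_i}{2p_i}+\sum_j\alpha_j\nu_j-\epsilon.$$

Together with $|\alpha_jv_i-v_j|\le\epsilon$, this yields

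$$\omega_i\ge\frac{b\delta_i}{\sqrt{p_i}}+\sum_j\alpha_j(\omega_j-\epsilon/2)-\epsilon.$$

We claim that $\omega_i\ge b\sqrt{p_i}-\epsilon$. If this holds for the children, then $\omega_j-\epsilon/2\ge b(\sqrt{p_j}-\epsilon')$, and (3) gives the claim for $i$. Hence $\omega_o\ge b\epsilon'\sqrt K-\epsilon\ge3\epsilon\sqrt K$.

On the outlet line, $a_m$ and the multiplier of $a_{m+1}-a_m=0$ vanish. The differences of consecutive variables are entries of one edge residual. The differences of consecutive multipliers are entries of two node residuals. The Cauchy–Schwarz inequality gives $|v_o|\le\epsilon\sqrt m$ and $|\nu_o|\le\epsilon\sqrt{2m}$. As $m\le2K$, we get $\omega_o<3\epsilon\sqrt K$, a contradiction. □

### 5.2. The optimal number of rounds

**Theorem 2.** *For every connected graph $G$ with $n\ge2$ nodes and degrees at most $\Delta$, and every $0<\epsilon\le c$,*

$$c\,\kappa(G,C\epsilon)\ \le\ K^\star(G,\epsilon)\ \le\ C\,\kappa(G,c\epsilon)\log(n/\epsilon).$$

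*Proof.* For the upper bound, apply Theorem 1 with accuracy $\epsilon/3$ and $1/\eta=2\kappa(G,c_0\epsilon/3)\le C\sqrt n/\epsilon$.

For the lower bound, consider a first-order method with $k\le m/(\Delta+1)$ rounds. Embed the scaled instance in high dimension, using the costs $f_i(U_i^Tx)$ and the matrices $U_{ij}B_{i|j}U_i^T$. Here $U_i$ and $U_{ij}=U_{ji}$ have orthonormal columns, one for each scalar variable or constraint. The embedded instance is admissible, and applying $U_i^T,U_{ij}^T$ to an output preserves the norms of its residuals.

We choose the columns while the method runs. Each new column is orthogonal to all earlier columns and query vectors in its space. This is possible because the query bound does not depend on the dimension.

Colour $G$ properly with $\Delta+1$ colours and split each round into $\Delta+1$ steps, with one colour class querying in each step. At the start of step $t=0,1,\dots$, fix the columns of all variables of level at most $t$ at the querying nodes, and of all constraints that contain these variables.

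The columns not yet fixed will be orthogonal to the current queries. The answers at a querying node $i$ then use only fixed columns:

- For values and gradients, $t<m$ implies $u_i=0$. By (14), the gradient is supported on level 0.
- For $B_{i|j}$, every constraint containing a fixed variable of $i$ is fixed.
- For $B_{i|j}^T$, a fixed constraint was fixed either by $i$ in this step or in an earlier step. In the latter case both its variables have level at most $t$. In either case, its variable at $i$ is fixed.

At the end, choose the remaining columns orthogonal to the outputs as well. All output coordinates of level at least $m$ vanish. By Lemma 5 and the scaling, the output is not an $(\epsilon/C_1^2)$-solution. Letting $K$ approach $\kappa(G,\epsilon')$ gives

$$K^\star(G,\epsilon/C_1^2)\ge\kappa(G,4\epsilon/b)/(\Delta+1).\qquad\square$$

**Remark 2.** Lemma 5 also limits PDMM with exact local minimization and diagonal penalties. Started from zero, it raises the highest nonzero level by at most one per iteration.

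## 6. GRAPHS OF POLYNOMIAL GROWTH

Fix real numbers $d\ge1$ and $D\ge20$. Let $\mathcal G_d$ be the class of connected graphs with $\mathrm{vol}(r)\le Dr^d$ for all $r\ge1$. In this section, constants depend on $d$ and $D$, and $\epsilon\le c$.

**Lemma 6.** *Every $G\in\mathcal G_d$ satisfies $\kappa(G,\epsilon)\le C\epsilon^{-4/(3-d)}$ if $d<3$, and $\kappa(G,\epsilon)\le\exp(C\epsilon^{-1}\log(1/\epsilon))$ if $d=3$.*

*Proof.* Take a $K$-supply and a tree with $p_o\ge\epsilon^2K$. For a node $v$ and $1\le R\le K$, let $\vartheta_i=e^{-\mathrm{dist}(v,i)/R}$. Integrating (2) over the level sets of $\vartheta$ gives

$$\sum_i\vartheta_i\delta_i\le\frac1K\sum_i\vartheta_i+\sum_{(i,j)\in\mathcal E}|\vartheta_i-\vartheta_j|\le CR^{d-1}.\tag{15}$$

We read (3) as a transport of mass. The mass $\delta_i$ is born at $i$ with age 0. Node $i$ removes the amount $p_i-(\sqrt{p_i}-\epsilon)_+^2$, *oldest first*. The rest moves to the parent, and its age increases by one.

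Let $q_i(a)$ be the mass that has age at least $a$ at $i$ and survives there. If $q_i(a)>0$, then $\sqrt{p_i}>\epsilon$ and all mass removed at $i$ has age at least $a$. The amount removed is then

$$2\epsilon\sqrt{p_i}-\epsilon^2\ge\max\big(\epsilon^2,\ \epsilon\sqrt{q_i(a)}\big).\tag{16}$$

Let $R$ be a power of two with $2\le R\le K$, and suppose that some mass attains age $2R$. We will bound $R$. Pass to the subtree of a deepest node at which this happens, so that no age exceeds $2R$.

For a node $v$ and $i$ in its subtree $\mathcal T_v$, let $\theta_v(i)=e^{-t/R}$, where $t$ is the depth of $i$ below $v$. Let $m_v(a)$ be the mass that attains age $a$ within $\mathcal T_v$, weighted by $\theta_v$ at its birthplace. Put $M(a)=\max_vm_v(a)$. Then $M(a)\le CR^{d-1}$ by (15). The weight grows by a factor of at most $e^2$ along a trajectory, so (16) gives

$$m_v(a)\ge e^{-2}\epsilon\sum_{i\in\mathcal T_v\setminus\{v\}}\theta_v(i)\sqrt{q_i(a)}.\tag{17}$$

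We have $q_i(a)\le e^2M(a)$. Also, mass that attains age $a'>a$ is counted in $q_i(a)$ for at least $a'-a$ nodes in this sum. Hence

$$M(a)^{3/2}\ge e^{-3}\epsilon(a'-a)M(a').$$

By (16), $M(2R-1)\ge e^{-2}\epsilon^2$. Induction over $t=1,2,4,\dots,R$ now gives $M(2R-t)\ge e^{-6}\epsilon^2t^2/64$. Therefore

$$c\epsilon^2R^2\le M(R)\le CR^{d-1}.\tag{18}$$

For $d<3$, this implies $R\le C\epsilon^{-2/(3-d)}$.

For $d=3$, write $R=2^S$. For $0\le l<S$, let $q_{i,l}$ be the mass surviving at $i$ with age in $[2^l,2^{l+1})$. It was born within distance $2^{l+1}$, so $q_{i,l}\le C4^l$ by (15). Thus

$$\sum_{l=j}^{S-1}2^{-l}q_{i,l}\le\sum_{l\ge j}\min\big(C2^l,\ 2^{-l}q_i(2^j)\big)\le C\sqrt{q_i(2^j)}.$$

Moreover, $\sum_{i\in\mathcal T_v\setminus\{v\}}\theta_v(i)q_{i,l}\ge2^lm_v(2^{l+1})$. Inserting both estimates into (17) gives

$$m_v(2^j)\ge c\epsilon\sum_{l=j+1}^Sm_v(2^l)\qquad(0\le j<S).$$

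The tail sums therefore grow by a factor of at least $1+c\epsilon$ whenever one more term is included. So $M(1)\ge c\epsilon(1+c\epsilon)^{S-1}M(R)$. With (18) and $M(1)\le CR^2$, this gives $S\le C\epsilon^{-1}\log(1/\epsilon)$.

In either case, let $R_0\ge2$ be the first power of two above the bound on $R$. Either $K<R_0$, or no mass attains age $2R_0$. In the latter case, all mass at $o$ was born within distance $2R_0$, so $\epsilon^2K\le p_o\le CR_0^{d-1}$ by (15). Both claims follow. □

**Lemma 7.** *The class $\mathcal G_d$ contains a tree with $\kappa\ge c\epsilon^{-4/(3-d)}$ if $d<3$, and a tree with $\kappa\ge e^{c/\epsilon}$ if $d=3$. If $d>3$, it contains arbitrarily large trees with $\kappa\ge c\sqrt n/\epsilon$.*

*Proof.* We may assume $d\le4$. Take a complete binary tree with $N=2^S$ leaves. Replace each edge from height $j$ to height $j+1$ by a path of $\ell_j=\lceil2^{j/(d-1)}\rceil$ edges. For $d=1$, take $S=0$. Put $K=N/(4\epsilon^2)$ and attach a further path of $\lceil K\rceil$ edges to each leaf.

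To check the growth for $d>1$, let $j$ be the least index with $\ell_j>2r$. A ball of radius $r$ contains at most $2^j\le2^dr^{d-1}$ nodes of degree three. It therefore has at most $(2^j+2)r+1\le20r^d$ nodes.

Let $\delta=1$ at the $N$ original leaves and $\delta=0$ elsewhere. This is a $K$-supply, because the path attached to a leaf in $U$ either lies in $U$ or contains an edge of $\partial U$. If

$$\epsilon\sum_{j<S}2^{-j/2}\ell_j\le\tfrac12,\tag{19}$$

then (3) gives $\sqrt{p_o}=\sqrt N\,(1-\epsilon\sum_{j<S}2^{-j/2}\ell_j)\ge\sqrt N/2$. Hence $\kappa\ge K$.

For $d<3$, condition (19) allows $N\ge c\epsilon^{-2(d-1)/(3-d)}$. For $d=3$, it allows $S\ge c/\epsilon$. For $d>3$, it holds for all $S$, and $n\le CNK\le C\epsilon^2K^2$. □

**Theorem 3.** *Let $K_d(\epsilon)=\sup_{G\in\mathcal G_d}K^\star(G,\epsilon)$. For all sufficiently small $\epsilon$:*

1. *If $1\le d<3$, then $c\epsilon^{-4/(3-d)}\le K_d(\epsilon)\le C\epsilon^{-4/(3-d)}\log(1/\epsilon)$.*
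2. *If $d=3$, then $\exp(c/\epsilon)\le K_d(\epsilon)\le\exp(C\epsilon^{-1}\log(1/\epsilon))$.*
3. *If $d>3$, then $K_d(\epsilon)=\infty$, and arbitrarily large graphs in $\mathcal G_d$ require $c\sqrt n/\epsilon$ rounds.*

*Proof.* The lower bounds follow from Lemma 7 and Theorem 2. For the upper bounds, use Theorem 1 with accuracy $\epsilon/3$, taking $1/\eta$ to be twice the bound of Lemma 6 at $c_0\epsilon/3$. Since $\mathrm{vol}(K)\le DK^d$, condition (10) holds for some $K\le C\eta^{-1}\log(1/\eta)$. □

**Remark 3.** The same threshold appears on grids, since the lower estimates of $\kappa$ in terms of $\epsilon$ only need $\ell_j\le C2^{j/(d-1)}$. In $\mathbb Z^2$, place the leaves on a line, with the tree on one side and the attached paths on the other. In $\mathbb Z^3$ and $\mathbb Z^4$, use an H-tree in a hyperplane and paths perpendicular to it. Thus statements 1 and 2 hold for the families of square and cubic grids, respectively. Four-dimensional grids admit no size-independent bound for small $\epsilon$.

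## 7. CONCLUSION

For admissible instances of (1) on any connected bounded-degree graph, the collection number determines how many rounds a deterministic first-order method needs to make every node accurate. The characterization holds up to one logarithmic factor and a constant rescaling of $\epsilon$, and a two-stage PDMM attains it. Over classes of polynomial growth, the number of rounds can be independent of the network size exactly up to dimension three. The lower bound uses high local dimension. It does not cover randomized methods or methods that receive explicit descriptions of the costs and matrices.
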